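\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enc}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Tr}{Tr}

\title{One Learned Cut Generating Function Can Replace\\ an Exponential Branch-and-Cut Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut generating functions (CGFs) generalize Gomory mixed-integer cuts, and it has been proposed to select them from data. Sample complexity bounds for this task are known, but the evidence that the selected function helps has been experimental. We prove that it can help exponentially. We give an explicit family of one-row, two-slope, extreme CGFs that can be evaluated in polynomial time, a family of distributions over integer knapsack problems with $n$ variables, and a polynomial-time learning algorithm. From $O(n\log n)$ unsolved instances, the algorithm finds a function whose single cut at the root closes the whole integrality gap on every instance of the distribution. On all but an exponentially small fraction of the same instances, branch-and-cut needs $2^{\Omega((n/\log n)^{1/4})}$ nodes and cuts, even if it branches on arbitrary split disjunctions and uses split cuts of any rank. The same separation holds for multi-row functions on programs with matrix entries in $\{0,1,2\}$. There we also show that no subexponential collection of CGFs fixed in advance, applied at the root, avoids the lower bound.
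\end{abstract}

\section{Introduction}

Integer programming solvers are built on branch-and-cut, and the general-purpose cutting planes they rely on are Gomory mixed-integer (GMI) cuts and other split cuts. The theory of \emph{cut generating functions} (CGFs), which began with Gomory and Johnson~\cite{G69,GJ72}, offers a far larger supply. A CGF is a subadditive function that is applied to each column of the simplex tableau separately, and the GMI cut comes from one of the simplest examples. It has been hard to show that the other functions are worth having. Optimal value functions give perfect cuts, but evaluating them amounts to solving integer programs. Basu and Sankaranarayanan~\cite{BS19} asked whether CGFs can be both good and efficient, and identified selection from a large family as a further obstacle.

Cheng and Basu~\cite{CB24} proposed to make the selection by learning from sample instances. They asked for families with three properties: the cuts can be computed efficiently, a good member can be learned from few samples, and the learned cut substantially improves on classical cuts. They proved the first two properties for two families and supported the third by experiments.

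This paper gives families for which all three properties are theorems and the improvement is exponential (Theorem~\ref{thm:main}). On the distributions we construct, one cut from a learned function closes the gap at the root, while branch-and-cut with split cuts needs size $2^{\Omega((n/\log n)^{1/4})}$. To our knowledge, no superpolynomial separation of this kind was known for an efficiently computable CGF on pure integer programs, even without the learning requirement. Two points distinguish it from earlier work.

\begin{enumerate}
\item \emph{The comparison is with all of branch-and-cut based on splits.} The split closure can be arbitrarily weaker than other cuts from CGFs~\cite{BBCM11,BM15}, but those results concern one round of split cuts. Exponential gaps between two sets of root cuts are known for variable branching~\cite{CB26}. Our lower bound allows general branching and any number of rounds at any node. It also allows both families of~\cite{CB24}, with parameters chosen separately for every cut (the one-row functions may have up to order $\sqrt{n/\log n}$ pieces).

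Exponential lower bounds for cutting planes, split cuts and general branching were proved by Pudl\'ak~\cite{P97}, Dash~\cite{D10}, and Gl\"aser and Pfetsch~\cite{GP24}. Their clique-coloring instances can be refuted by semidefinite programming, so it was known that \emph{some} polynomial-time method beats branch-and-cut. A single unrestricted inference can also do so~\cite{FHL16}. We show that one efficiently computable Gomory--Johnson cut suffices. The earlier lower bounds use interpolation, and ours has a direct geometric proof.

\item \emph{The learning is computationally efficient.} The guarantees in~\cite{BPSV22,CB24} bound the number of samples needed by empirical risk minimization. Our learner runs in polynomial time and never solves an integer program. For the multi-row problems we also prove that the data is needed: root cuts from functions fixed in advance do not avoid the lower bound.
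\end{enumerate}

The functions come from the subadditivity of matrix rank. We turn a tableau column into a matrix by a linear map, which is the parameter to be learned. If every column has rank one and the right-hand side has rank $d$, then a solution must use at least $d$ columns. Our instances hide Reed--Solomon syndromes behind an unknown change of basis, and the rank in question is the one in Peterson's decoder~\cite{Pe60}. These distributions are designed for the separation. We make no claim about practical instances, and we do not expect the exponent $1/4$ to be optimal.

Section~\ref{sec:setup} fixes the model and states the main theorem. Sections~\ref{sec:one} and~\ref{sec:multi} construct the functions, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:learn} gives the learning results. The longer proofs are in the appendices.

\section{Formal setup of the problem}\label{sec:setup}

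Superscripts index vectors and subscripts index coordinates. We write $|v|$ for the $\ell_1$ norm, $\one$ for the all-ones vector, $\|r\|_\Z$ for the distance from a real number $r$ to $\Z$, and $\med$ for the median of three numbers. We identify $\F_2^k$ with $\{0,1\}^k$. An integer vector that appears in an expression over $\F_2$ is reduced modulo $2$.

\subsection{Integer linear programming background}

We consider programs $\min\{c^\T x: Ax=\beta,\ x\in\Z^n_+\}$ with integer data. A set of $k$ tableau rows has the form
\[
z+\sum_j r^jy_j=f,\qquad f\in\R^k\setminus\Z^k .
\]
As usual in the pure integer setting, all tableau variables, including the slacks of added inequalities, are affine functions of $x$ with integer coefficients.

A \emph{CGF} for $f$ is a subadditive, $\Z^k$-periodic function $\pi:\R^k\to\R_+$ with $\pi(0)=0$ and $\pi(f)=1$. It gives the valid cut $\sum_j\pi(r^j)y_j\ge1$. We use two classical results of Gomory and Johnson~\cite{GJ72}; see also~\cite{BHK16}. First, a CGF is \emph{minimal} (no other valid function lies below it) if and only if $\pi(r)+\pi(f-r)=1$ for all $r$. Second, a minimal, continuous, piecewise linear CGF on $\R$ with only two slopes is \emph{extreme} (it is not the average of two distinct valid functions).

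\subsection{Branch-and-cut trees}

A \emph{linear decision tree} is a binary tree whose internal nodes test strict or weak linear inequalities. The points that reach a given leaf form a convex set, possibly empty, called a \emph{cell}. The cells partition the space.

A cut for a polyhedron $P$ is \emph{$\kappa$-local of weight $w$} if there is a linear decision tree with $w$ cells and, for each cell $C$, a matrix $W\in\Z^{\kappa\times n}$ such that every $x\in P\cap C$ with $Wx\in\Z^\kappa$ satisfies the cut. The case $w=1$ gives the lattice cuts of~\cite{DGM20}.

\begin{lemma}\label{lem:local}
\leavevmode
\begin{enumerate}
\item[(a)] Every split cut, and hence every GMI or Chv\'atal--Gomory cut, is $1$-local of weight $1$.
\item[(b)] If a CGF is affine on each set in a partition of $[0,1)^k$ into $p$ convex sets, its cuts are $(p+k)$-local of weight $1$. This covers the one-dimensional functions of~\cite{CB24}.
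\item[(c)] The cuts from the $k$-dimensional functions of~\cite{CB24} are $1$-local of weight $k$.
\end{enumerate}
\end{lemma}

A \emph{$\kappa$-tree excluding the value $\tau$} starts with $P_\tau=\{x\ge0:Ax=\beta,\ c^\T x\le\tau\}$ at its root. At each node, finitely many cuts are added in sequence, each $\kappa$-local for the polyhedron at that moment. After that, either the polyhedron is empty and the node is a leaf, or the node branches on $a^\T x\le a_0$ or $a^\T x\ge a_0+1$ for arbitrary $(a,a_0)\in\Z^{n+1}$. The \emph{size} is the number of nodes plus the total weight of the cuts. Cuts have to be counted, because enough Chv\'atal--Gomory cuts solve any bounded instance at the root.

Let $T_\kappa(I)$ be the least size of a $\kappa$-tree excluding $\OPT(I)-1$. A branch-and-cut run that solves $I$ with $\kappa$-local cuts becomes such a tree when its polyhedra are intersected with $\{c^\T x\le\OPT(I)-1\}$. So $T_\kappa(I)$ is a lower bound for every such run, whatever its selection rules and even if it is given an optimal solution.

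\subsection{The distributions and the main theorem}

Let $m$ be a large integer, let $\F$ be the field with $N=2^m$ elements, and put
\[
d=\lfloor N/(32m)\rfloor,\qquad k=2dm,\qquad \omega(\alpha)=(1,\alpha,\dots,\alpha^{2d-1})\in\F^{2d}\quad(\alpha\in\F).
\]
Each $\F_2$-linear bijection $S:\F^{2d}\to\F_2^k$ defines a distribution $\D_S$. The learner does not know $S$. To draw from $\D_S$, choose independently and uniformly an ordering $\alpha_1,\dots,\alpha_N$ of $\F$, elements $v_1,\dots,v_N\in\F\setminus\{0\}$, and a set $J\subseteq\{1,\dots,N\}$ of size $d$. Set
\[
h^j=S(v_j\omega(\alpha_j))\in\F_2^k,\qquad H=[h^1,\dots,h^N],\qquad b=\sum_{j\in J}h^j\in\F_2^k,\qquad \beta=b+2d\one\in\Z^k .
\]
We consider two formulations. The first is a usual integer program for decoding (cf.~\cite{T10}):
\begin{equation}\label{eq:multi}
\min\{\,|y| : Hy+2u=\beta,\ y\in\Z_+^N,\ u\in\Z_+^k\,\}.
\end{equation}
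For the second, put $B=N^2$, $Q=B^k$ and $\enc{v}=\sum_{i=1}^k v_iB^{i-1}$. It is the knapsack problem
\begin{equation}\label{eq:one}
\min\Big\{\sum_j(1+|h^j|)y_j+2|u| \;:\; Qz+\enc{Hy+2u}=\enc{\beta},\ y\in\Z_+^N,\ u\in\Z_+^k,\ z\in\Z_+\Big\}.
\end{equation}
Both programs have $n=\Theta(N)$ variables, polynomial encoding length, and LP value $0$. Each has a unique optimal basis. In~\eqref{eq:multi} the basic variables are $u$, the tableau columns are $h^j/2$, and $f=\beta/2$. In~\eqref{eq:one} the basic variable is $z$, and the tableau row is the constraint divided by $Q$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for all large $m$. For each of the formulations~\eqref{eq:multi} and~\eqref{eq:one} there is an explicit family of minimal CGFs $\pi_{f,\mu}$, with a parameter $\mu$ of $k^2$ bits, that has these properties for every $S$.
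\begin{enumerate}
\item The value $\pi_{f,\mu}(r)$ can be computed in polynomial time. For~\eqref{eq:one}, the functions are one-dimensional, continuous, two-slope and extreme.
\item Given $O(n\log(n/\varepsilon))$ samples from $\D_S$, a polynomial-time algorithm finds, with probability at least $1-\varepsilon$, a parameter $\mu$ with the following property. For every instance $I$ in the support of $\D_S$, the single root cut from $\pi_{f,\mu}$ raises the LP value to $\OPT(I)$, and $\mu$ yields an optimal solution in polynomial time. Thus $I$ is solved at the root.
\item With probability at least $1-e^{-N/20}$ over $I\sim\D_S$,
\[
T_\kappa(I)\ge2^{c_0(n/\log n)^{1/4}}\qquad\text{for all }1\le\kappa\le c_0\sqrt{n/\log n}.
\]
\end{enumerate}
\end{theorem}

Parts 1 and 2 follow from Theorems~\ref{thm:one}, \ref{thm:multi} and~\ref{thm:learn}, together with the remark after Lemma~\ref{lem:rank}. Part 3 is derived in Section~\ref{sec:lower}.

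\section{One-dimensional cut generating functions}\label{sec:one}

\subsection{The construction}

The parameter $\mu$ is an $\F_2$-linear bijection $\F_2^k\to\F^{2d}$. Number the coordinates of $\F^{2d}$ from $0$. For $v\in\Z^k$ let
\[
\rho_\mu(v)=\rank_\F\big(\mu(v)_{i+j}\big)_{0\le i<d,\ 0\le j\le d}.
\]
This function is subadditive, depends only on $v$ modulo $2$, is at most $d$, and vanishes exactly on $2\Z^k$.

For an integer $i$, let $v(i)\in\{0,\dots,B-1\}^k$ be the digit vector determined by $\enc{v(i)}\equiv i\pmod Q$. Define
\[
\vartheta(i)=\min\{B,\ \rho_\mu(v(i))+|v(i)|\},\qquad
\theta(r)=\min_{i\in\Z}\big(\vartheta(i)+B\,|Qr-i|\big)\quad(r\in\R).
\]
For $f\notin\Z$ we have $\theta(f)>0$. Put $L=\lceil2/\theta(f)\rceil$ and
\[
\varphi(r)=\frac12+\frac{\big\|LBQ(r-\frac f2)+\frac14\big\|_\Z-\frac14}{L\,\theta(f)},\qquad
\pi_{f,\mu}(r)=\med\Big\{1-\frac{\theta(f-r)}{\theta(f)},\ \varphi(r),\ \frac{\theta(r)}{\theta(f)}\Big\}.
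\]
The passage from $\vartheta$ to $\theta$ is the two-slope fill-in of~\cite{GJ72}. The median with the small sawtooth $\varphi$ makes the function minimal without adding a slope. Symmetric two-slope fill-ins were constructed earlier in~\cite{BHM18,KZ18}. The formula here can be evaluated at a point without listing the exponentially many breakpoints.

\subsection{Computation and strength}

We say that $\mu$ \emph{fits} $S$ if $\mu\circ S$ permutes the $N$ lines $\F\omega(\alpha)$, $\alpha\in\F$. For example, $S^{-1}$ fits $S$. The next lemma is the observation behind Peterson's decoder~\cite{Pe60}.

\begin{lemma}\label{lem:rank}
Let $\mu$ fit $S$, and let $H$ be drawn from $\D_S$. If $v$ is a sum of $i\le d+1$ distinct columns of $H$, then $\rho_\mu(v)=\min\{i,d\}$.
\end{lemma}

In particular $\rho_\mu(h^j)=1$ and $\rho_\mu(\beta)=d$. Moreover, $j\in J$ exactly when $\rho_\mu(b+h^j)=d-1$. So $N$ rank computations recover the \emph{planted solution}, in which $y$ is the indicator vector of $J$, $u=(\beta-Hy)/2$, and $z=0$. This solution is feasible, because $Hy\equiv\beta\pmod 2$ and $Hy\le d\one$.

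\begin{theorem}\label{thm:one}
For every $\mu$ and every $f\notin\Z$, the function $\pi_{f,\mu}$ is a continuous, two-slope, extreme CGF. For rational $r$ and $f$ it can be evaluated in time polynomial in $N$ and their encoding lengths. If $\mu$ fits $S$, then on every instance of~\eqref{eq:one} from $\D_S$ its root cut raises the LP value to $\OPT=d+|\beta|$, and the planted solution is optimal.
\end{theorem}

\section{$k$-dimensional cut generating functions}\label{sec:multi}

\subsection{The construction}

With $k$ rows available, no digits are needed. For $r\in\R^k$ and $f\in\R^k\setminus\Z^k$ define
\begin{align*}
\theta^k(r)&=\min\Big\{d,\ \min_{v\in\Z^k}\big(\rho_\mu(v)+2d\,\|2r-v\|_\infty\big)\Big\},\\
\pi^k_{f,\mu}(r)&=\med\Big\{1-\frac{\theta^k(f-r)}{\theta^k(f)},\ \frac12,\ \frac{\theta^k(r)}{\theta^k(f)}\Big\}.
\end{align*}

\subsection{Computation and strength}

\begin{theorem}\label{thm:multi}
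For every $\mu$ and every $f\notin\Z^k$, the function $\pi^k_{f,\mu}$ is a minimal CGF. For rational $r$ and $f$ it can be evaluated in polynomial time, with at most three rank computations. If $\mu$ fits $S$, then on every instance of~\eqref{eq:multi} from $\D_S$ its root cut raises the LP value to $\OPT=d$, and the planted solution is optimal.
\end{theorem}

\section{The lower bound for branch-and-cut}\label{sec:lower}

The lower bound uses only one property of $H$. For $0<\delta\le1$, call a matrix $H\in\F_2^{k\times N}$ \emph{$\delta$-spread} if $\chi^\T H$ has at least $\delta N$ nonzero entries for every nonzero $\chi\in\F_2^k$.

\begin{lemma}\label{lem:spread}
For every $S$, a matrix $H$ drawn from $\D_S$ is $\frac14$-spread with probability at least $1-e^{-N/20}$.
\end{lemma}

The main step shows that a small linear decision tree has a cell in which no small set of parity constraints is contradictory. In this statement $k$ and $N$ are arbitrary.

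\begin{proposition}\label{prop:cell}
Let $H\in\F_2^{k\times N}$ be $\delta$-spread and let $b\in\F_2^k$. Let $\ell,\kappa,t$ be positive integers with
\begin{equation}\label{eq:budget}
\delta t\ge6\ell^2(16\ell^2+\kappa).
\end{equation}
Then every linear decision tree on $\R^N$ with at most $2^\ell$ cells has a cell $C$ with the following property. For every $G\in\F_2^{\kappa\times k}$ there is $y\in C\cap\Z^N_+$ with $|y|\le t$ and $G(Hy-b)=0$ over $\F_2$.
\end{proposition}

The proof maintains a lattice polytope whose affine hull contains a solution of all the parity constraints. We find a large part of this polytope inside one cell and treat it as a wall. We then shift the wall by $e$ and by $-e$, for an integer vector $e$ that corrects the parities. Both shifts work, since $e\equiv-e\pmod2$. No other cell can meet both copies, because it would have to cross the wall. So one copy meets only about half of the cells, and after $\ell$ rounds one cell remains.

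\begin{theorem}\label{thm:lower}
Let $H$ be any $\delta$-spread matrix, let $b\in\F_2^k$ be arbitrary, and let $t\le2d$ satisfy~\eqref{eq:budget}. Every $\kappa$-tree excluding $t$ for~\eqref{eq:multi}, or excluding $t+|\beta|$ for~\eqref{eq:one}, has size greater than $2^\ell$.
\end{theorem}

To obtain Part 3 of Theorem~\ref{thm:main}, take $\delta=\frac14$, $t=d-1$ and $\ell=\lfloor(t/408)^{1/4}\rfloor$. Then~\eqref{eq:budget} holds for all $\kappa\le\ell^2$, and $d=\Theta(n/\log n)$. Lemma~\ref{lem:spread} supplies the probability.

Theorem~\ref{thm:lower} also limits partial progress. When $H$ is $\frac14$-spread, a tree of size $M\ge2$ for~\eqref{eq:multi} that uses split cuts cannot exclude the value $408\lceil\log_2M\rceil^4$. Hence a tree of polynomial size closes only an $O(\log^5n/n)$ fraction of the gap that the learned cut closes entirely.

\section{Learnability of the cut generating functions}\label{sec:learn}

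There are at most $2^{k^2}$ parameters $\mu$. The tree size functions of either family therefore have pseudo-dimension at most $k^2$, and the sample complexity framework of~\cite{CB24} applies to every distribution. For the distributions $\D_S$, a fitting parameter can also be found efficiently.

\begin{theorem}\label{thm:learn}
There is a deterministic polynomial-time algorithm that, given $\lceil N\ln(N^2/\varepsilon)\rceil$ independent samples from $\D_S$ in either formulation, returns a parameter fitting $S$ with probability at least $1-\varepsilon$.
\end{theorem}

The algorithm sorts the observed columns into lines and recovers multiplication by $\F$ as the algebra of maps that preserve every line. This use of a stabilizer algebra is known in code-based cryptanalysis; see, for example,~\cite{CDG20}. The last step is the algorithm of Sidelnikov and Shestakov~\cite{SS92}.

The next result shows that the function has to depend on the distribution. A \emph{rule} assigns a $k$-dimensional CGF to each right-hand side $f$, with no restriction on the cost of evaluating it.

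\begin{proposition}\label{prop:fixed}
Let $d'=\lfloor d/4\rfloor$ and fix at most $(4/3)^{d'}$ rules. Choose $S$ uniformly at random and draw an instance of~\eqref{eq:multi} from $\D_S$. With probability at least $1-(8/9)^{d'}-e^{-N/20}$, the bound in Part 3 of Theorem~\ref{thm:main} still holds, with a smaller absolute constant, when the cuts that all these rules derive from the optimal tableau are added at the root for free.
\end{proposition}

For uniform $S$, the pair $(H,b)$ is a public key and a ciphertext of Niederreiter's cryptosystem~\cite{N86} over a binary alternant code. Finding a fitting $\mu$ from one instance, without training data, would thus be a key-recovery attack on that system. None of our results uses a cryptographic assumption.

\appendix

\section{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
In each case we list affine functions with integer coefficients. Their linear parts are the rows of $W$.

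(a) A split cut for $a^\T x\le a_0$ or $a^\T x\ge a_0+1$ holds at every $x\in P$ with $a^\T x\in\Z$.

(b) Let $C_1,\dots,C_p$ be the convex sets, and let $J_i=\{j:r^j-\lfloor r^j\rfloor\in C_i\}$. Consider the $p+k$ functions
\[
n_i=\sum_{j\in J_i}y_j,\qquad z'=z+\sum_j\lfloor r^j\rfloor y_j,
\]
and a point of $P$ at which they are all integers. For $n_i>0$, the average $\bar r^i=\sum_{j\in J_i}(r^j-\lfloor r^j\rfloor)y_j/n_i$ lies in $C_i$. Summing over these $i$ gives
\[
\sum_j\pi(r^j)y_j=\sum_in_i\pi(\bar r^i)\ge\pi\Big(\sum_in_i\bar r^i\Big)=\pi(f-z')=1 .
\]

(c) Shift $z$ by an integer vector so that $f\in[0,1)^k$. The functions of~\cite[Section 4.1]{CB24} are $\pi(r)=\min_{v\in\Z^k}\Psi(r+v)$, where
\[
\Psi(r)=\max\Big\{\frac{\lambda^\T r}{\lambda^\T f},\frac{r_1}{f_1-1},\dots,\frac{r_k}{f_k-1}\Big\}
\]
for a positive vector $\lambda$ with $|\lambda|=1$. Let $v^j$ be a minimizer for $r^j$, and put $g=\one-z+\sum_jv^jy_j$. Then $g+f-\one=\sum_j(r^j+v^j)y_j$. If a point of $P$ violates the cut, sublinearity gives $\Psi(g+f-\one)<1$. This means $g>0$ and $\lambda^\T g<1$, so some $g_i$ is less than $1$.

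Test $g_1<1,\dots,g_{k-1}<1$ in order and stop at the first success. This tree has $k$ cells, and a violating point in the $i$-th cell has $0<g_i<1$.
\end{proof}

\begin{lemma}\label{lem:median}
Let $\psi$ be a CGF for $f$, and let $0\le\eta\le\frac16$. Let $\varphi$ be a $\Z^k$-periodic function such that, for all $r$,
\[
\varphi(r)+\varphi(f-r)=1,\qquad\varphi(r)\ge\tfrac12-\eta,\qquad\varphi(r+a)\le\varphi(r)+\psi(a)\ \text{ whenever }\psi(a)<2\eta .
\]
Then $\pi(r)=\med\{1-\psi(f-r),\varphi(r),\psi(r)\}$ is a minimal CGF, and $\pi\le\psi$.
\end{lemma}

\begin{proof}
Subadditivity gives $1-\psi(f-r)\le\psi(r)$, so
\[
\pi(r)=\min\big\{\psi(r),\max\{\varphi(r),1-\psi(f-r)\}\big\}.
\]
Hence $0\le\pi\le\psi$, and $\pi(r)=\psi(r)$ whenever $\pi(r)<\frac12-\eta$. The median formula gives periodicity and $\pi(r)+\pi(f-r)=1$. In particular $\pi(0)=0$ and $\pi(f)=1$. If $\psi(a)<2\eta$, each of the three arguments of the median increases by at most $\psi(a)$ from $r$ to $r+a$. So the same is true of $\pi$.

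By symmetry, subadditivity is equivalent to $\pi(a)+\pi(a')+\pi(a'')\ge1$ whenever $a+a'+a''=f$. Assume $\pi(a)\le\pi(a')\le\pi(a'')$. If $\pi(a')<\frac12-\eta$, then
\[
\pi(a)+\pi(a')=\psi(a)+\psi(a')\ge\psi(a+a')\ge\pi(a+a')=1-\pi(a'').
\]
Otherwise $\pi(a')+\pi(a'')\ge1-2\eta$, and we are done unless $\pi(a)<2\eta\le\frac12-\eta$. In that case $\psi(a)=\pi(a)<2\eta$, so $1-\pi(a'')=\pi(a'+a)\le\pi(a')+\pi(a)$.
\end{proof}

The next lemma is a weighted form of a standard rectangle argument for threshold tests; cf.~\cite{GT91}.

\begin{lemma}\label{lem:rect}
Let $X$ and $X'$ be random vectors in $\R^N$, defined on two finite probability spaces. For every linear decision tree with $M$ cells, there are events $E$ and $E'$ in the two spaces, each of probability at least $1/M$, such that $X(E)+X'(E')$ lies in one cell.
\end{lemma}

\begin{proof}
We use induction on $M$, the case $M=1$ being trivial. Suppose the root compares $a^\T x$ with a threshold. Let there be $M_1$ cells on the low side and $M_2$ on the high side. Choose a quantile $q$ with $\Pr[a^\T X\le q]\ge M_1/M$ and $\Pr[a^\T X\ge q]\ge M_2/M$. Choose $q'$ for $X'$ in the same way.

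If the value $q+q'$ is sent to the low side, condition on $a^\T X\le q$ and on $a^\T X'\le q'$. All remaining sums go to the low side, and induction gives events of probability at least $(M_1/M)(1/M_1)$. Otherwise condition on the reverse inequalities and use the high side.
\end{proof}

\section{Proofs for results in Sections~\ref{sec:one} and~\ref{sec:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We have $\mu(v)=\sum_{l=1}^iv'_l\,\omega(\alpha'_l)$ with nonzero $v'_l$ and distinct $\alpha'_l$. Let $V_p$ be the $i\times p$ Vandermonde matrix with nodes $\alpha'_l$. The matrix that defines $\rho_\mu(v)$ equals $V_d^\T\,\mathrm{diag}(v')\,V_{d+1}$. Since $i\le d+1$, the factor $\mathrm{diag}(v')V_{d+1}$ has full row rank. So the rank of the product is $\rank V_d=\min\{i,d\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The function $\vartheta$ is subadditive. Indeed, if $\vartheta(i)+\vartheta(i')\ge B$ there is nothing to prove. Otherwise $|v(i)|+|v(i')|<B$, so the addition has no carries and $v(i+i')=v(i)+v(i')$. Subadditivity of $\rho_\mu$ then applies. Also, $\vartheta$ is $Q$-periodic, takes integer values in $[0,B]$, and vanishes exactly on $Q\Z$.

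It follows that $\theta$ is subadditive and $1$-periodic, and that $\psi=\theta/\theta(f)$ is a CGF. Since $0\le\vartheta\le B$, the minimum defining $\theta(r)$ is attained at $\lfloor Qr\rfloor$ or $\lceil Qr\rceil$. This gives the running time and the identity $\theta(i/Q)=\vartheta(i)$. It also shows that $\psi$ is continuous and piecewise linear with slopes $\pm BQ/\theta(f)$.

We check the hypotheses of Lemma~\ref{lem:median} with $\eta=1/(4L\theta(f))\le\frac18$. The function $x\mapsto\|x+\frac14\|_\Z-\frac14$ is odd and has absolute value at most $\frac14$. This gives the first two conditions on $\varphi$. Moreover, $\varphi$ is $1$-periodic and continuous, with slopes $\pm BQ/\theta(f)$. If $\psi(a)<2\eta$, then $\theta(a)<1$, so the minimizer in $\theta(a)$ lies in $Q\Z$. Therefore
\[
\psi(a)\ge BQ\,\|a\|_\Z/\theta(f)\ge\varphi(r+a)-\varphi(r),
\]
which is the third condition.

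Thus $\pi_{f,\mu}$ is a minimal CGF with $\pi_{f,\mu}\le\psi$. It is the median of three continuous piecewise linear functions with the same two slopes, so it has only those slopes. Hence it is extreme.

Now let $\mu$ fit $S$, and let $f=\enc{\beta}/Q$. We have $d+|\beta|\le d+(2d+1)k<B$. Lemma~\ref{lem:rank} therefore gives
\[
\theta(\enc{h^j}/Q)=1+|h^j|,\qquad\theta(2B^{i-1}/Q)=2,\qquad\theta(f)=d+|\beta| .
\]
So the cut coefficient of each nonbasic variable is at most its cost divided by $d+|\beta|$. The cut then forces the objective to be at least $d+|\beta|$. The planted solution has cost $|y|+|Hy+2u|=d+|\beta|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Adding minimizers shows that the inner minimum in $\theta^k$ is subadditive. Truncation at $d$ preserves this. The function is $\Z^k$-periodic and vanishes exactly on $\Z^k$. Only a vector $v$ with $\|2r-v\|_\infty<\frac12$ can give a value below $d$, and there is at most one such vector. This gives the running time, and it shows that $\theta^k(v/2)=\rho_\mu(v)$ for $v\in\Z^k$.

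Apply Lemma~\ref{lem:median} with $\psi=\theta^k/\theta^k(f)$, $\varphi=\frac12$ and $\eta=0$. It shows that $\pi^k_{f,\mu}$ is a minimal CGF bounded above by $\psi$. If $\mu$ fits $S$ and $f=\beta/2$, then $\psi(h^j/2)=1/d$ by Lemma~\ref{lem:rank}. So the cut implies $|y|\ge d$, and the planted solution attains this value.
\end{proof}

\section{Proofs for results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Fix the ordering of $\F$ and a nonzero $\chi\in\F_2^k$. Every $\F_2$-linear functional on $\F^{2d}$ has the form $\xi\mapsto\Tr(\sum_ip_i\xi_i)$. Hence $\chi^\T h^j=\Tr(v_j\,p(\alpha_j))$ for a nonzero polynomial $p$ of degree less than $2d$. These $N$ bits are independent. For the at least $15N/16$ indices with $p(\alpha_j)\ne0$, the bit equals $1$ with probability at least $\frac12$.

By Hoeffding's inequality, fewer than $N/4$ bits equal $1$ with probability at most $e^{-49N/512}$. There are fewer than $2^k\le2^{N/16}$ choices of $\chi$, and $2^{N/16}e^{-49N/512}\le e^{-N/20}$.
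\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Put
\[
R=5\ell^2,\qquad s=\lceil R/\delta\rceil\le6\ell^2/\delta,\qquad\sigma_0=16\ell^2+\kappa,\qquad K=\{y\in\R^N_+:|y|\le t\}.
\]
By~\eqref{eq:budget}, $\sigma_0s\le t$. Throughout this proof, products with $H$ are taken over $\F_2$.

\medskip\noindent\textbf{Step 1: regular sets.}
Let $\nu$ be the law of a sum of $s$ independent vectors, each equal to $0$ with probability $\frac12$ and to a uniformly random standard basis vector otherwise. Its support is $A_0=\{x\in\Z^N_+:|x|\le s\}$. For nonempty $A\subseteq A_0$ define
\[
V(A)=\mathrm{span}_{\F_2}\{H(a-a'):a,a'\in A\},\qquad\gamma(A)=k-\dim V(A),\qquad\Phi(A)=\nu(A)\,2^{\min\{\gamma(A),R\}/2}.
\]
If $\chi\ne0$ and $\chi^\T H$ has $w$ nonzero entries, then
\[
\mathbb E_{x\sim\nu}(-1)^{\chi^\T Hx}=(1-w/N)^s\in[0,2^{-R}].
\]
The set $HA$ lies in one coset of $V(A)$. Expanding the indicator of that coset in characters gives
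\begin{equation}\label{eq:fourier}
\nu(A)\le2^{-\gamma(A)}+2^{-R}.
\end{equation}
So $\Phi(A)\le2^{1-\min\{\gamma(A),R\}/2}$. Since $2\ell^2+2\le4\ell^2<R$, we obtain
\begin{equation}\label{eq:codim}
\Phi(A)\ge2^{-\ell^2}\quad\Longrightarrow\quad\gamma(A)\le4\ell^2\le R-1 .
\end{equation}

Call $A$ \emph{regular} if $\Phi(A')\le\Phi(A)$ for all nonempty $A'\subseteq A$. Passing to a regular subset is analogous to density restoration in lifting theorems~\cite{GLMWZ}. The set $A_0$ is regular. Indeed, $H$ has full row rank, so $\gamma(A_0)=0$ and $\Phi(A_0)=1$. A subset with $\gamma=0$ has $\Phi\le1$ trivially. By~\eqref{eq:fourier}, a subset with $\gamma=1$ has $\Phi\le(\frac12+\frac1{32})\sqrt2<1$, and a subset with $\gamma\ge2$ has $\Phi\le1$.

\medskip\noindent\textbf{Step 2: the invariant.}
Let $o\in\Z^N$ and let $\sigma$ be a positive integer. Call $(o,\sigma,A)$ \emph{consistent} if $b-H(o+\sigma x)\in V(A)$ for some $x\in A$. In that case the same holds with $\sigma x$ replaced by any sum of $\sigma$ elements of $A$. We will use the following fact twice.

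\begin{quote}
$(*)$ Let $(o,\sigma,A)$ be consistent, let $x^0\in A$, and let $U\subseteq V(A)$ be a subspace of codimension at most $j$ in $V(A)$, where $j\le\sigma$. Then there are $x^1,\dots,x^j\in A$ such that $b-H\big(o+x^1+\dots+x^j+(\sigma-j)x^0\big)\in U$.
\end{quote}

To see this, note that the vectors $H(x-x^0)$ with $x\in A$ span $V(A)$. Modulo $U$, the vector $b-H(o+\sigma x^0)$ is therefore a sum of at most $j$ of them. Pad the list with copies of $x^0$.

Let $c(D)$ denote the number of cells that meet a set $D$. For $i=0,\dots,\ell$ we construct a consistent triple $(o,\sigma,A)$ with $A$ regular, such that $D=o+\sigma\conv(A)$ satisfies
\begin{equation}\label{eq:inv}
D\subseteq K,\qquad\Phi(A)\ge2^{-i\ell},\qquad\sigma\ge\sigma_0-12\ell i-\gamma(A),\qquad c(D)-1<2^{\ell-i}.
\end{equation}
By~\eqref{eq:codim}, the two middle conditions imply $\sigma\ge\kappa+12\ell(\ell-i)$. For $i=0$ take $(0,\sigma_0,A_0)$. Suppose now that the triple is given for some $i<\ell$.

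\medskip\noindent\textbf{Step 3: finding a wall.}
Put $\sigma'=\sigma-12\ell$. Draw $x$ and $6\ell$ pairs $(a^l,\tilde a^l)$, with all these vectors independent and distributed as $\nu$ conditioned on $A$. Apply Lemma~\ref{lem:rect} to
\[
X=o+\sum_{l=1}^{6\ell}(a^l+\tilde a^l),\qquad X'=\sigma'x .
\]
It gives a cell $C'$, a set $E$ of tuples of pairs with probability at least $2^{-\ell}$, and a set $A'\subseteq A$ with $\nu(A')\ge2^{-\ell}\nu(A)$. For every tuple in $E$ we have $X+\sigma'A'\subseteq C'$.

Since $\gamma(A')\ge\gamma(A)$, we have $\Phi(A')\ge2^{-(i+1)\ell}$. So $\gamma(A')<R$ by~\eqref{eq:codim}. The inequality $\Phi(A')\le\Phi(A)$ now gives $\gamma(A')-\gamma(A)\le2\ell$. Hence fewer than $2^{2\ell}$ hyperplanes of $V(A)$ contain $V(A')$.

Let $U$ be one of these hyperplanes. The relation $H(a-\tilde a)\in U$ splits $A$ into two classes, each with $\gamma\ge\gamma(A)+1$. By regularity and~\eqref{eq:codim}, each class has measure at most $2^{-1/2}\nu(A)$. So a random pair satisfies $H(a^l-\tilde a^l)\in U$ with probability at most $2^{-1/2}$, and all $6\ell$ pairs do so with probability at most $2^{-3\ell}$.

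The probability that this happens for some $U$ is less than $2^{-\ell}$. We can therefore fix a tuple in $E$ for which it happens for no $U$. For this tuple,
\begin{equation}\label{eq:span}
V(A')+\mathrm{span}\{H(a^l-\tilde a^l):1\le l\le6\ell\}=V(A).
\end{equation}
Let $o'$ be the corresponding value of $X$. By convexity, the wall $D^0=o'+\sigma'\conv(A')$ lies in $C'$.

\medskip\noindent\textbf{Step 4: halving the number of cells.}
Take any $x\in A'$. Consistency gives $b-H(o'+\sigma'x)\in V(A)$. By~\eqref{eq:span}, there is a set $I\subseteq\{1,\dots,6\ell\}$ such that the integer vector $e=\sum_{l\in I}(a^l-\tilde a^l)$ satisfies
\[
b-H(o'+e+\sigma'x)\in V(A').
\]
Since $He=H(-e)$, both triples $(o'\pm e,\sigma',A')$ are consistent. The vector $o'\pm e-o$ is again a sum of $12\ell$ elements of $A$, because each pair indexed by $I$ is replaced by $2a^l$ or by $2\tilde a^l$. Hence both sets $D^\pm=D^0\pm e$ lie in $D$.

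Suppose that a cell contains a point of $D^+$ and a point of $D^-$. It then contains their midpoint, which lies in $D^0\subseteq C'$. So that cell is $C'$. Consequently
\[
c(D^+)+c(D^-)\le c(D)+1 .
\]
Replacing $e$ by $-e$ if necessary, we get $c(D^+)-1\le(c(D)-1)/2<2^{\ell-i-1}$.

\medskip\noindent\textbf{Step 5: restoring regularity.}
Let $A''$ maximize $\Phi$ among the nonempty subsets of $A'$. It is regular, and $\Phi(A'')\ge2^{-(i+1)\ell}$. Put $j=\gamma(A'')-\gamma(A')$ and $\sigma''=\sigma'-j$. By~\eqref{eq:inv}, \eqref{eq:codim} and $\gamma(A')\ge\gamma(A)$,
\[
\sigma''\ge\sigma_0-12\ell(i+1)-\gamma(A'')\ge\kappa .
\]
Apply $(*)$ to $(o'+e,\sigma',A')$ with $U=V(A'')$ and $x^0\in A''$. Put $o''=o'+e+x^1+\dots+x^j$. Then $(o'',\sigma'',A'')$ is consistent, and $o''+\sigma''\conv(A'')\subseteq D^+$. So~\eqref{eq:inv} holds for $i+1$.

\medskip\noindent\textbf{Step 6: conclusion.}
At $i=\ell$ we have $c(D)=1$, so $D$ lies in one cell $C$. We also have $\sigma\ge\kappa$. Given $G$, apply $(*)$ with $U=V(A)\cap\ker G$ and $j=\kappa$. The point $y=o+x^1+\dots+x^\kappa+(\sigma-\kappa)x^0$ is integral, lies in $D\subseteq C\cap K$, and satisfies $G(Hy-b)=0$.
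\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a $\kappa$-tree of size $M\le2^\ell$ excludes the stated value $\tau$. We turn it into a linear decision tree as follows. At each node, test its cuts in order. At the first violated cut, run the decision tree that witnesses its locality and stop. If no cut is violated, stop when the node is a leaf or when $a_0<a^\T x<a_0+1$ for its disjunction. Otherwise move to the child whose branching inequality holds.

Each node contributes one cell, and each cut contributes as many cells as its weight. So there are $M$ cells. A point of $P_\tau$ belongs to the current polyhedron at every stage that it reaches. Hence every cell has a matrix $W\in\Z^{\kappa\times n}$ such that no point $x\in P_\tau$ in the cell has $Wx\in\Z^\kappa$.

For $y\in\R^N$ let $x(y)=(y,u)$ with $u=(\beta-Hy)/2$, computed over the reals. For~\eqref{eq:one}, append $z=0$. Suppose $y\ge0$ and $|y|\le t\le2d$. Then $u\ge0$, and the objective value of $x(y)$ is $|y|$ in~\eqref{eq:multi} and $|y|+|\beta|$ in~\eqref{eq:one}. So $x(y)\in P_\tau$.

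Substituting $x(y)$ into the tests gives a linear decision tree on $\R^N$ with $M$ cells. Let $C$ be the cell from Proposition~\ref{prop:cell}, and let $W$ be its matrix. Write $W_y$ and $W_u$ for the blocks of $W$ that act on $y$ and $u$. Taking $G=W_u\bmod2$, we obtain an integer point $y\in C$ such that $x(y)\in P_\tau$ and $W_u(\beta-Hy)$ is even. Then
\[
Wx(y)=W_yy+\tfrac12W_u(\beta-Hy)\in\Z^\kappa,
\]
which is a contradiction.
\end{proof}

\section{Proofs for results in Section~\ref{sec:learn}}

We use the following result of Sidelnikov and Shestakov~\cite{SS92}. Let $2\le2d\le N-2$. Suppose that a given matrix over $\F$ has a factorization $G\,[v_1\omega(\alpha_1),\dots,v_N\omega(\alpha_N)]$, with $G$ invertible, the $\alpha_j\in\F$ distinct, and the $v_j$ nonzero. Then some factorization of this form can be computed in time polynomial in $N=|\F|$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
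The columns $h^j$ can be read from either formulation. Let $\Lambda_\alpha=S(\F\omega(\alpha))$, and let $Y=\bigcup_\alpha\Lambda_\alpha\setminus\{0\}$. Each of the $N(N-1)$ vectors of $Y$ is a column of a given sample with probability $1/(N-1)$. So with probability at least $1-\varepsilon$, the set of observed columns is exactly $Y$. Assume this from now on.

\medskip\noindent\textbf{Step 1: the lines.}
Any $2d$ of the vectors $\omega(\alpha)$ are independent over $\F$. Hence two distinct vectors of $Y$ lie in the same $\Lambda_\alpha$ if and only if their sum is in $Y$. This test finds the $N$ subspaces $\Lambda_\alpha$, without their labels.

\medskip\noindent\textbf{Step 2: the field.}
By solving linear equations over $\F_2$, compute
\[
\mathcal E=\{M\in\F_2^{k\times k}:M\Lambda_\alpha\subseteq\Lambda_\alpha\text{ for all }\alpha\}.
\]
We claim that $S^{-1}\mathcal ES$ consists exactly of the multiplications by elements of $\F$. These maps clearly preserve the lines. Conversely, let $M\in\mathcal E$, and write $S^{-1}MS(v\omega(\alpha))=M_\alpha(v)\omega(\alpha)$, where each $M_\alpha:\F\to\F$ is additive.

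Let $Z\subseteq\F$ have $2d+1$ elements. Up to scaling, the only $\F$-linear relation among the $\omega(\alpha)$ with $\alpha\in Z$ is
\[
\sum_{\alpha\in Z}c_\alpha\omega(\alpha)=0,\qquad c_\alpha=\prod_{\xi\in Z\setminus\{\alpha\}}(\alpha-\xi)^{-1}.
\]
Multiply this relation by $v\in\F$ and apply $S^{-1}MS$. It follows that $M_\alpha(vc_\alpha)/c_\alpha$ is the same for all $\alpha\in Z$. So for distinct $\alpha,\alpha'\in Z$, the ratio $\lambda=c_\alpha/c_{\alpha'}$ satisfies
\begin{equation}\label{eq:commute}
M_\alpha(\lambda v)=\lambda M_{\alpha'}(v)\qquad\text{for all }v\in\F .
\end{equation}

Fix $\alpha$, $\alpha'$ and all the other elements of $Z$ except one, say $\zeta$. Then $\lambda$ is a nonzero constant times $(\alpha'-\zeta)/(\alpha-\zeta)$. As $\zeta$ varies, it takes $N-2d>N/2$ distinct values. The elements $\lambda$ satisfying~\eqref{eq:commute} form an additive subgroup of $\F$, so this subgroup is all of $\F$. Taking $\lambda=1$ gives $M_\alpha=M_{\alpha'}$. Taking $v=1$ gives $M_\alpha(\lambda)=\lambda M_\alpha(1)$. Since the lines span $\F^{2d}$, the claim follows.

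Thus $\mathcal E$ is a field with $N$ elements. Search it for a root of the polynomial that defines $\F$ over $\F_2$. This gives an isomorphism $\iota:\F\to\mathcal E$, which makes $\F_2^k$ a vector space over $\F$. Choose a basis, and let $\mu_0:\F_2^k\to\F^{2d}$ be the coordinate map.

By the claim, there is an automorphism $\phi$ of $\F$ with $\iota(\lambda)S(\xi)=S(\phi(\lambda)\xi)$ for all $\lambda$ and $\xi$. Let $\phi$ act on $\F^{2d}$ coordinatewise. Then $\mu_0\circ S\circ\phi$ is $\F$-linear and invertible, and $\phi$ permutes the lines $\F\omega(\alpha)$.

\medskip\noindent\textbf{Step 3: the nodes.}
Choose one nonzero vector from each $\Lambda_\alpha$, and form the matrix of their images under $\mu_0$. By the preceding paragraph, it has a factorization of the form required by Sidelnikov and Shestakov. Compute one, with left factor $G$, and return $\mu=G^{-1}\mu_0$.

The map $\mu$ is $\F$-linear for the structure $\iota$. Each $\Lambda_\alpha$ is one-dimensional for this structure, and $\mu$ sends a nonzero vector of it into some line $\F\omega(\alpha')$. Distinct $\alpha$ give distinct $\alpha'$. So $\mu\circ S$ permutes the lines, and $\mu$ fits $S$.
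\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Any $2d$ columns of $H$ are independent over $\F_2$, and $|J|=d>d'$. Hence $b,h^1,\dots,h^{d'}$ are linearly independent. Since $S$ is uniform, they form a uniformly random linearly independent tuple in $\F_2^k$.

Condition on $b$. Each rule then gives a fixed CGF $\pi$ for $f=\beta/2$. For every $v\in\{0,1\}^k$, subadditivity and periodicity give
\[
\pi(v/2)+\pi((v+b)/2)\ge\pi(f)=1 .
\]
So at most $2^{k-1}$ vectors $v\in\{0,1\}^k$ have $\pi(v/2)<\frac12$. Given $b$ and the earlier columns, each $h^j$ with $j\le d'$ is uniform on a set of at least $2^k-2^{d'}\ge\frac34\,2^k$ vectors. The probability that $\pi(h^j/2)<\frac12$ for all $j\le d'$ is therefore at most $(2/3)^{d'}$.

By a union bound, with probability at least $1-(8/9)^{d'}$, every one of the cuts has a coefficient of at least $\frac12$ among its first $d'$. In that case, let $y^0$ have its first $d'$ entries equal to $2$ and the others equal to $0$. Then $y^0+y$ satisfies all the cuts for every $y\ge0$, and $Hy^0\equiv0\pmod2$.

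The proof of Theorem~\ref{thm:lower} now applies with $x(y^0+y)$ in place of $x(y)$, with $\tau=d-1$, and with $t=d-1-2d'\ge d/2-1$. Lemma~\ref{lem:spread} completes the proof.
\end{proof}

\end{document}
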